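# Exact feature and sensor limits in inverse optimal control for averaged cost per stage linear quadratic regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) seeks the cost behind an expert's behaviour. For the averaged cost per stage regulator, Zhang and Ringh showed that the state weight is in general not identifiable, while the gain can be estimated from second moments of noisy measurements of the whole state. We determine how far both results can be improved by using linear functions of the state. The plant is known and controllable, with $n$ states, $m$ independent inputs and an invertible state matrix, and the input weight is the identity. First, we find the largest number of linear features whose positive definite weight can be identified. Second, for known noise covariances and nonsingular process noise, we find the smallest number of linear sensors whose equal-time second moments allow consistent estimation of the gain, in steady state or over a long horizon. Both numbers follow from one formula in the controllability indices. Given a norm bound on the cost, convex estimators attain them for generic features and sensors. For almost every plant, counting parameters gives the right answers when $n\ge 5m-2$. For $n\le 5m-2$ the answers are $\lfloor (n+m)/2\rfloor$ features and $\min\{n,\lceil (n+4m-1)/3\rceil\}$ sensors, which can differ from the count by a fixed fraction of $n$.

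## 1. Introduction

A cost function describes what an agent is trying to do, and recovering it from behaviour is a problem that goes back to Kalman (1964). For infinite-horizon linear quadratic regulators, the costs compatible with a given gain are described by linear matrix inequalities (Boyd et al., 1994; Priess et al., 2015). Zhang and Ringh (2024) treat the averaged cost per stage regulator with noisy observations. They prove that no positive definite state weight is identifiable when $m<n$, and they ask for more explicit conditions for ill-posedness. They also give a consistent convex estimator of the gain. It measures the whole state, but uses only second moments of measurements taken at equal times.

Each result suggests an improvement. Identifiability might be restored if the cost is known to depend on only $p$ linear features of the state. How large can $p$ be? Likewise, the second moments of $p<n$ linear sensors might still determine the gain. How small can $p$ be?

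Optimal gains have $\delta=nm-\binom m2$ degrees of freedom, while a feature weight or a sensor covariance has $p(p+1)/2$. One would therefore guess that both thresholds lie at

$$\xi=\tfrac12\big(\sqrt{8\delta+1}-1\big).$$

Earlier work gives counts of this kind and tests for individual instances. Qu, He and Duan (2024) obtain a rank test and a necessary counting condition for output weights on a finite horizon. Jin, Li and Fridovich-Keil (2026) show that an identifiable quadratic receding-horizon cost has at most $mn$ parameters. On the sensor side, the linear constraints on a stationary state covariance are classical (Hotz and Skelton, 1987; Georgiou, 2002). The closest exact result that we know is due to Romero, López-Valcarce and Leus (2015): for generic compression of complex Hermitian Toeplitz covariances, the parameter count is sufficient. This is the complex analogue of our single-input case. With several inputs, we show that the count can fail for every choice of features and sensors.

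Under Assumptions 2.1 and 2.2 below, our contributions are the following.

1. For every plant and every $p$, we compute the least possible dimension of the ambiguity in a weight on $p$ features (Theorem 3.5). Generic features attain it.
2. This determines the largest number of features $p_f$ and the smallest number of sensors $p_s$ (Theorem 4.3). If the controllability indices differ by at most one, as they do for almost every plant, then

$$(p_f,p_s)=\begin{cases}\Big(\big\lfloor \frac{n+m}{2}\big\rfloor,\ \min\big\{n,\big\lceil \frac{n+4m-1}{3}\big\rceil\big\}\Big), & n\le 5m-2,\\[6pt] \big(\lfloor \xi\rfloor,\ \lceil \xi\rceil\big), & n\ge 5m-2.\end{cases}\tag{1}$$

   No plant with the same dimensions allows more features or fewer sensors.
3. In steady state or over a long horizon, and given a norm bound, convex estimators are consistent up to these limits.

The feature bound applies to every estimator, even with exact trajectories. The sensor bound applies to estimators based on equal-time second moments, which is the class containing that of Zhang and Ringh. Such data remain available when agents cannot be told apart (Zhang and Ringh, 2023). We claim no sensor bound for estimators that also use correlations across time.

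Section 2 reduces both questions to one rank problem, which Section 3 solves. Section 4 treats estimation, Section 5 gives examples, and Section 6 concludes.

*Notations.* $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the real symmetric, positive semidefinite and positive definite matrices, with the trace inner product. We put $a_+=\max\{a,0\}$ and $\tau(a)=a_+(a_++1)/2$. For a real rational matrix, $U^\sim(z)=U(1/z)^T$. A property is *generic* if it holds outside a proper algebraic subset. If a linear map depends polynomially on parameters, its kernel generically has the smallest dimension that it attains.

## 2. Problem formulation and identifiability discussions

The expert controls $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. It uses the stationary regulator that minimizes the long-run average of $\mathbb E[x_t^T\bar Qx_t+u_t^Tu_t]$.

**Assumption 2.1** (Plant). The pair $(A,B)$ is known and controllable, $A$ is invertible, and $\operatorname{rank}B=m$.

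Call $Q\in\mathbb S^n_+$ *admissible* if $(A,Q)$ is observable. For such $Q$, the Riccati equation

$$P=A^TPA+Q-A^TPB(B^TPB+I)^{-1}B^TPA\tag{2}$$

has a unique stabilizing solution $P(Q)$, which is positive semidefinite. Write

$$K_P=-(B^TPB+I)^{-1}B^TPA,\qquad K(Q)=K_{P(Q)}.$$

The closed-loop matrix $A_{cl}=A+BK(Q)=(I+BB^TP(Q))^{-1}A$ is stable and invertible. The true weight $\bar Q$ is admissible, and bars denote the quantities associated with it.

For $C\in\mathbb R^{p\times n}$ of rank $p$, we observe $y_t=Cx_t+v_t$, $t=1,\dots,N$, in $M$ i.i.d. trials. Let $Y_t=[y_t^1,\dots,y_t^M]$.

**Assumption 2.2** (Noise). The vectors $x_1,w_1,v_1,w_2,v_2,\dots$ are independent and have finite second moments. Each noise sequence is i.i.d. with mean zero. The covariances $\Sigma_w\succ0$ and $\Sigma_v\succeq0$ are known.

The stationary state covariance $\Sigma(Q)\succ0$ solves $\Sigma=A_{cl}\Sigma A_{cl}^T+\Sigma_w$. We consider two regimes:

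- **(S)** $N$ is fixed, $M\to\infty$, and $\mathbb E[x_1x_1^T]=\bar\Sigma$.
- **(L)** $M$ is fixed, $N\to\infty$, and the initial distribution is arbitrary.

A *snapshot estimator* is a measurable function of $(Y_tY_t^T)_{t\le N}$ in (S), and of $\sum_tY_tY_t^T$ in (L). In both regimes,

$$\hat\Sigma_y:=\frac1{MN}\sum_{t=1}^NY_tY_t^T-\Sigma_v\ \longrightarrow\ C\bar\Sigma C^T\quad\text{almost surely.}\tag{3}$$

In (S) this is the law of large numbers. In (L) it follows from the ergodic theorem for the stationary solution, from which $x_t$ differs by an exponentially decaying term.

**Problem 2.3.**

(a) Find the largest $p=p_f$ such that, for some $C$ of rank $p$ with $(A,C)$ observable, the map $X\mapsto K(C^TXC)$ is injective on $\mathbb S^p_{++}$.

(b) Find the smallest $p=p_s$ such that some $C$ of rank $p$ has the following property. For every bound $\varphi$, there is a snapshot estimator of $\bar K$ that is consistent whenever $\|\bar Q\|_F,\|\bar P\|_F\le\varphi$.

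Both parts involve the space

$$\mathcal N=\{\Delta P-A^T\Delta PA:\ \Delta P\in\mathbb S^n,\ B^T\Delta P=0\}.$$

The expression $\Delta P-A^T\Delta PA$ is unchanged when $A$ is replaced by $A+BK$. Choosing $K$ stabilizing shows that it determines $\Delta P$. Hence, with $d=n-m$,

$$\dim\mathcal N=\tau(d),\qquad \dim\mathcal N^\perp=\tau(n)-\tau(d)=\delta.$$

The next lemma is a form of Zhang and Ringh (2024, Prop. 2.6).

**Lemma 2.4.** For $Q\in\mathbb S^n$, equation (2) has a symmetric solution $P$ with $K_P=\bar K$ if and only if $Q-\bar Q\in\mathcal N$. For admissible $Q$, this is equivalent to $K(Q)=\bar K$.

*Proof.* If $K_P=\bar K$, then $B^TP\bar A_{cl}=-\bar K=B^T\bar P\bar A_{cl}$. Thus $\Delta P=P-\bar P$ satisfies $B^T\Delta P=0$. Subtracting the two Riccati equations gives $Q-\bar Q=\Delta P-A^T\Delta PA$. Conversely, for such a $\Delta P$, the matrix $\bar P+\Delta P$ solves (2) with the stabilizing gain $\bar K$. ∎

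Stationary covariances lie in the known affine space

$$\mathcal S=\{\Sigma\in\mathbb S^n:\ \operatorname{tr}[\Delta P(\Sigma-A\Sigma A^T-\Sigma_w)]=0\text{ for all }\Delta P\in\mathbb S^n\text{ with }B^T\Delta P=0\},$$

which is a translate of $\mathcal N^\perp$. Optimality imposes no further equations on them.

**Lemma 2.5.** The map $Q\mapsto\Sigma(Q)$ from $\mathbb S^n_{++}$ to $\mathcal S$ is a submersion, and hence open.

*Proof.* The map is smooth by the implicit function theorem. Derivatives in a direction $\dot Q$ satisfy

$$\dot P-A_{cl}^T\dot PA_{cl}=\dot Q,\qquad (B^TPB+I)\dot K=-B^T\dot PA_{cl},$$

$$\dot\Sigma-A_{cl}\dot\Sigma A_{cl}^T=B\dot K\Sigma A_{cl}^T+A_{cl}\Sigma\dot K^TB^T.$$

Consequently,

$$\operatorname{tr}(\dot Q\dot\Sigma)=-2\operatorname{tr}\big[\dot K^T(B^TPB+I)\dot K\Sigma\big].$$

If $\dot\Sigma=0$, then $\dot K=0$, so $B^T\dot P=0$ and $\dot Q\in\mathcal N$. The derivative therefore has rank at least $\tau(n)-\tau(d)=\dim\mathcal S$. ∎

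The ambiguities left by features and by sensors are, respectively,

$$\mathcal X(C)=\{X\in\mathbb S^p: C^TXC\in\mathcal N\},\qquad \mathcal L(C)=\{\Delta\in\mathcal N^\perp: C\Delta C^T=0\}.$$

Indeed, if $(A,C)$ is observable and $\bar X\succ0$, Lemma 2.4 gives

$$\{X\succ0: K(C^TXC)=K(C^T\bar XC)\}=(\bar X+\mathcal X(C))\cap\mathbb S^p_{++}.\tag{4}$$

The map sending $X$ to the projection of $C^TXC$ onto $\mathcal N^\perp$ has adjoint $\Delta\mapsto C\Delta C^T$. The two maps have equal rank, so

$$\dim\mathcal L(C)=\dim\mathcal X(C)-\tau(p)+\delta.\tag{5}$$

It remains to find the smallest possible value of $\dim\mathcal X(C)$.

## 3. The dimension of the ambiguity

Let $\kappa_1\ge\dots\ge\kappa_m\ge1$ be the controllability indices of $(A,B)$. Put

$$d_i=\kappa_i-1,\qquad D_b=d_1+\dots+d_b,\qquad k=n-p,$$

so that $D_0=0$ and $D_m=d$. We show that the smallest value is

$$\nu(p)=\tau(d-2k)+\max_{0\le b\le m}\psi(b),\qquad \psi(b)=\tau(D_b-k)-\tau(D_b-2k)-kb.\tag{6}$$

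The space $\mathcal X(C)$ is unaffected by feedback, by changes of input coordinates, and by changes of state coordinates applied also to $C$. Invertibility of $A$ is not used in this section. We may therefore use the canonical form of Brunovský (1970):

$$x^+_{i,j}=x_{i,j+1}\quad(0\le j<d_i),\qquad x^+_{i,d_i}=u_i,\qquad i=1,\dots,m.$$

Let $E\in\mathbb R^{d\times n}$ delete the last coordinate of each chain. Then $F=EA$ deletes the first. Since $\ker E=\operatorname{im}B$, the map

$$Z\mapsto E^TZE-F^TZF$$

is a bijection from $\mathbb S^d$ onto $\mathcal N$.

### 3.1. Construction of indistinguishable costs

**Lemma 3.1.** Every $C\in\mathbb R^{p\times n}$ of rank $p$ satisfies $\dim\mathcal X(C)\ge\nu(p)$.

*Proof.* The case $k=0$ is immediate. Otherwise, let the columns of $V\in\mathbb R^{n\times k}$ span $\ker C$. A symmetric $Q$ has the form $C^TXC$ exactly when $QV=0$, and $X$ is then unique. Thus $\mathcal X(C)$ is isomorphic to

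$$\mathcal Z(V)=\{Z\in\mathbb S^d:(E^TZE-F^TZF)V=0\}.$$

It suffices to bound its dimension for generic $V$.

For generic $V$, the first $D$ rows of $[EV,FV]$ have rank $\min\{D,2k\}$ for every $D\le d$. One example proves this. With $\epsilon_i$ the unit row vectors of $\mathbb R^k$, let

$$(\omega_0,\omega_1,\dots)=(0,\epsilon_1,0,\epsilon_2,\dots,0,\epsilon_k,0,0,\dots),$$

and take $\omega_{D_{i-1}+j}$ as row $(i,j)$ of $V$. Row $h$ of $[EV,FV]$ is then $[\omega_{h-1},\omega_h]$. For $h\le2k$ these are distinct unit vectors.

Fix $b$ and consider two subspaces of $\mathcal Z(V)$. The first is $\mathcal Z'=\{Z:Z[EV,FV]=0\}$. The second, $\mathcal Z''$, consists of the elements of $\mathcal Z(V)$ supported on the leading $D_b\times D_b$ block. The rank property gives

$$\dim\mathcal Z'=\tau(d-2k),\qquad \dim(\mathcal Z'\cap\mathcal Z'')=\tau(D_b-2k).$$

Suppose that $D_b\ge k$. If $Z$ is supported on that block, then $Q=E^TZE-F^TZF$ is supported on the first $D_b+b$ coordinates. For generic $V$, the equation $QV=0$ imposes $\tau(D_b+b)-\tau(D_b+b-k)$ conditions on $\mathbb S^{D_b+b}$. Hence

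$$\dim\mathcal Z''\ge\tau(D_b)-\tau(D_b+b)+\tau(D_b+b-k)=\tau(D_b-k)-kb.$$

The final bound is trivial when $D_b<k$. In both cases, $\dim(\mathcal Z'+\mathcal Z'')\ge\tau(d-2k)+\psi(b)$. ∎

### 3.2. Sharpness

We bound the dimension of the set of pairs $(C,X)$ with $X\in\mathcal X(C)$. Counting such pairs is a standard way to prove generic injectivity; see, e.g., Balan, Casazza and Edidin (2006). Here the equations on $C$ can be dependent, and minimal polynomial bases let us account for the dependence.

Let $\Phi(z)$ be the $n\times m$ block diagonal matrix with blocks $(1,z,\dots,z^{d_i})^T$. The map $G\mapsto G\Phi$ identifies constant matrices having $n$ columns with polynomial matrices whose $i$th column has degree at most $d_i$. Since $F\Phi=zE\Phi$,

$$\Phi^\sim Q\Phi=0\qquad\text{for all }Q\in\mathcal N.\tag{7}$$

We use two groups of standard facts.

*Minimal bases* (Forney, 1975). Every $s$-dimensional subspace of $\mathbb R(z)^r$ has a polynomial basis $U$ such that $U(z)$ has rank $s$ for all $z\in\mathbb C$ and the leading coefficient vectors of its columns are independent. Such a basis is called minimal. If its column degrees are $e_l$, every polynomial vector in the subspace equals $Uw$ for a polynomial $w$, and has degree $\max_l(e_l+\deg w_l)$. Also, a polynomial matrix with full column rank on all of $\mathbb C$ has a polynomial left inverse.

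*Fibre dimensions* (Bochnak, Coste and Roy, 1998, Secs. 2.8 and 9.3). If every nonempty fibre of a continuous semialgebraic map has dimension at least $a$, then $\dim(\text{domain})\ge\dim(\text{image})+a$. The statement also holds with both inequalities reversed. All sets below are semialgebraic.

Fix an $r\times r$ diagonal matrix $J$ with diagonal entries $\pm1$. For $e=(e_1,\dots,e_s)$, write $|e|=\sum_le_l$.

**Lemma 3.2.** Let $\mathcal U_e$ be the set of $r\times s$ minimal bases with column degrees $e$ and $U^\sim JU=0$. If it is nonempty, then

$$\dim\mathcal U_e=r(s+|e|)-s|e|-\tau(s).$$

*Proof.* Let $\mathcal H$ be the space of $r\times s$ polynomial matrices with column degrees at most $e_l$. It has dimension $r(s+|e|)$, and the minimal bases with degrees $e$ form an open subset.

Let $\mathcal P$ be the space of Laurent polynomial matrices $\Pi=\Pi^\sim$ whose $(l,l')$ entry has exponents in $[-e_l,e_{l'}]$. Its dimension is

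$$\sum_l(e_l+1)+\sum_{l<l'}(e_l+e_{l'}+1)=s|e|+\tau(s).$$

It suffices to show that the map $U\mapsto U^\sim JU$ from $\mathcal H$ to $\mathcal P$ has surjective derivative at every $U\in\mathcal U_e$.

Put $\Lambda=\operatorname{diag}(z^{e_l})$. Both $U(z)$ and $U(1/z)\Lambda(z)$ are polynomial and have full column rank on $\mathbb C$. Let $L$ and $\hat L$ be their polynomial left inverses. Given $\Pi\in\mathcal P$, set

$$U_0=J\hat L^T\Lambda\Pi,\qquad U_\infty=JL^\sim\Pi.$$

Then $U^\sim JU_0=U^\sim JU_\infty=\Pi$. Moreover, $U_0$ is polynomial, and column $l$ of $U_\infty$ has exponents at most $e_l$.

Split the Laurent polynomial $(U_0-U_\infty)L$ as $\Omega_0-\Omega_\infty$, with $\Omega_0$ polynomial in $z$ and $\Omega_\infty$ polynomial in $1/z$. We have

$$(\Omega_0-\Omega_\infty)U=U_0-U_\infty,\qquad U^\sim J(\Omega_0-\Omega_\infty)=0.$$

We can therefore define

$$U_1=U_0-\Omega_0U=U_\infty-\Omega_\infty U,\qquad U_2=J\Omega_\infty^\sim JU=J\Omega_0^\sim JU.$$

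In each case the first expression is polynomial and the second obeys the degree bounds. Thus $U_1,U_2\in\mathcal H$, and $U^\sim JU_1+U_2^\sim JU=\Pi$. Apply $\sim$ to this identity and average the two. For $\dot U=(U_1+U_2)/2$ we get $U^\sim J\dot U+\dot U^\sim JU=\Pi$. ∎

The dimension count will lead to the following integer maximization. For $j\ge1$, put $\rho_j=\#\{i:d_i\ge j\}$. Then $d=\sum_j\rho_j$ and $D_b=\sum_j\min\{\rho_j,b\}$.

**Lemma 3.3.** Let $q\ge0$ be an integer, and let $\sigma_1\ge\sigma_2\ge\cdots$ be integers with $0\le\sigma_j\le\rho_j$. Then

$$f(q,\sigma):=\sigma_1(d-2k)-\binom{\sigma_1}2-qk-\binom q2+\sum_{j\ge1}\sigma_{j+1}(q-\rho_j+\sigma_j)\le\nu(p).$$

*Proof.* For integers $x$ and $a\ge0$,

$$ax-\binom a2=\sum_{i=0}^{a-1}(x-i)\le\tau(x)-\tau(x-a)\le\tau(x).\tag{8}$$

Fix $q$. Among the maximizers $\sigma$, choose one with largest $\sum_j\sigma_j$, and put $b=\sigma_2$. If $b=0$, then (8) gives $f\le\tau(d-2k)\le\nu(p)$.

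Suppose that $b>0$. The indices with $\sigma_j=b$ form an interval $[j_1,j_2]$, where $j_1\in\{1,2\}$ and $j_2\ge2$. We claim that $\rho_{j_2}=b$. Otherwise, adding $h=1$ or $h=-1$ to all these entries preserves the constraints. Along this direction $f$ is a polynomial of degree at most two in $h$. The coefficient of $h^2$ is $j_2-2$ if $j_1=2$, and $j_2-\frac32$ if $j_1=1$. So $f$ is convex in $h$, and $h=1$ also gives a maximizer. This contradicts the choice of $\sigma$.

It follows that $d-D_b=\sum_{j<j_2}(\rho_j-b)$. Write $\sigma_1=b+a$. Then $0\le a\le\rho_1-b\le d-D_b$, and

$$\sum_{j\ge2}\sigma_j\le D_b-b,\qquad \sum_{j\ge1}\sigma_{j+1}(\rho_j-\sigma_j)\ge b\sum_{j<j_2}(\rho_j-\sigma_j)=b(d-D_b-a).$$

Substituting and rearranging gives

$$f\le\Big[a(d-2k)-\binom a2\Big]+\Big[(b+q)(D_b-k)-\binom{b+q}2\Big]-kb.$$

By (8) and $a\le d-D_b$, the first bracket is at most $\tau(d-2k)-\tau(D_b-2k)$. The second is at most $\tau(D_b-k)$. Hence $f\le\tau(d-2k)+\psi(b)$. ∎

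**Lemma 3.4.** For $1\le r\le p$, the set

$$\mathcal G_J=\{G\in\mathbb R^{r\times n}:\operatorname{rank}G=r,\ (G\Phi)^\sim JG\Phi=0\}$$

has dimension at most $kr+\binom r2+\nu(p)$.

*Proof.* Take $G\in\mathcal G_J$. Let $s\ge1$ be the rank of $G\Phi$ over $\mathbb R(z)$, and let $U$ be a minimal basis of its column space, with degrees $e$. Then $G\Phi=UW$, where $W$ has rank $s$ and belongs to

$$\mathcal W_e=\{W\in\mathbb R[z]^{s\times m}:\deg W_{li}\le d_i-e_l\}.$$

A negative degree bound means that the entry is zero. Since $W$ has full row rank, $U^\sim JU=0$, so $U\in\mathcal U_e$. Put $\sigma_j=\#\{l:e_l\ge j\}$. Three restrictions hold.

- We have $q:=r-2s\ge0$, because $U(1)$ has rank $s$ and $U(1)^TJU(1)=0$.
- We have $\sigma_1=s$. A constant column $c$ of $U$ would satisfy $c^TJU=0$ and hence $c^TJG=0$, contradicting $\operatorname{rank}G=r$.
- We have $\sigma_j\le\rho_j$. The rows of $W$ with $e_l\ge j$ are independent, and they vanish outside the columns with $d_i\ge j$.

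Thus $\mathcal G_J\Phi$ is covered by the images of finitely many maps $(U,W)\mapsto UW$, defined on $\mathcal U_e\times\mathcal W_e$ with $e$ satisfying these restrictions.

To bound the fibres from below, consider the finite-dimensional unital algebra

$$\mathcal A_e=\{\Theta\in\mathbb R[z]^{s\times s}:\deg\Theta_{ll'}\le e_{l'}-e_l\}.$$

Every $\Theta$ near $I$ is invertible in $\mathcal A_e$. For such $\Theta$, the pairs $(U\Theta,\Theta^{-1}W)$ are distinct, belong to $\mathcal U_e\times\mathcal W_e$, and have product $UW$. Every nonempty fibre therefore has dimension at least $\dim\mathcal A_e$.

Counting the triples $(l,i,j)$ with $e_l\le j\le d_i$, and likewise for $\mathcal A_e$, gives

$$\dim\mathcal W_e=\sum_{j\ge1}\rho_j(s-\sigma_{j+1}),\qquad \dim\mathcal A_e=\sum_{j\ge1}\sigma_j(s-\sigma_{j+1}).$$

By Lemma 3.2, each image has dimension at most

$$r(s+|e|)-s|e|-\tau(s)+s(d-|e|)-\sum_{j\ge1}\sigma_{j+1}(\rho_j-\sigma_j).$$

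Insert $r=2s+q$ and $|e|=s+\sum_{j\ge1}\sigma_{j+1}$. The expression becomes $kr+\binom r2+f(q,\sigma)$, and Lemma 3.3 finishes the proof. ∎

**Theorem 3.5** (Dimension of the ambiguity). Let $(A,B)$ be controllable with $\operatorname{rank}B=m$, and let $1\le p\le n$. Every $C\in\mathbb R^{p\times n}$ of rank $p$ satisfies

$$\dim\mathcal X(C)\ge\nu(p),\qquad \dim\mathcal L(C)\ge\mu(p):=\nu(p)-\tau(p)+\delta,$$

with $\nu(p)$ given by (6). Both inequalities are equalities for generic $C$.

*Proof.* Let $\nu_0$ be the generic value of $\dim\mathcal X(C)$. By Lemma 3.1 and (5), we need only show $\nu_0\le\nu(p)$. We may assume $\nu_0\ge1$. Projection onto $C$ shows that

$$\mathcal I=\{(C,X):\operatorname{rank}C=p,\ 0\ne X\in\mathcal X(C)\}$$

has dimension at least $pn+\nu_0$.

Now project onto $X$. The symmetric matrices of rank $r$ form a set of dimension $pr-\binom r2$. Write such a matrix as $X=T^TJT$, with $T\in\mathbb R^{r\times p}$ of rank $r$. If $(C,X)\in\mathcal I$, then $TC\in\mathcal G_J$ by (7). The linear map $C\mapsto TC$ has a kernel of dimension $(p-r)n$. By Lemma 3.4, the part of $\mathcal I$ with $\operatorname{rank}X=r$ has dimension at most

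$$pr-\binom r2+(p-r)n+kr+\binom r2+\nu(p)=pn+\nu(p).$$

This holds for every $r$, so $\nu_0\le\nu(p)$. ∎

**Corollary 3.6.** With $k=n-p$:

(a) $\nu(p)=0$ if and only if $2p\le n+m$ and $\tau(D_b-k)\le kb$ for all $b$.

(b) $\mu(p)=0$ if and only if $\psi(m)\ge\psi(b)$ for all $b$.

*Proof.* Part (a) follows from (6), since $\psi(0)=0$, $D_b\le d$ and $d-2k=2p-n-m$. For $p\ge m$ we have

$$\tau(p)-\delta=\tau(d-k)-km=\tau(d-2k)+\psi(m),\tag{9}$$

so $\mu(p)=\max_b\psi(b)-\psi(m)$. For $p<m$ we have $\tau(p)<\delta$ and $\psi(m)=-km<0$, so both statements in (b) are false. ∎

**Corollary 3.7.** For every plant as in Theorem 3.5,

$$\nu(p)\ge\max\{\tau(2p-n-m),\ \tau(p)-\delta\}.\tag{10}$$

If $\kappa_1-\kappa_m\le1$, equality holds. In that case the largest zero of $\nu$ and the smallest zero of $\mu$ are the two numbers in (1).

*Proof.* Inequality (10) comes from $b=0$ and $b=m$, using (9). For equality, it suffices to show that $\psi(b)>0$ and $b<m$ imply $\psi(b+1)\ge\psi(b)$. Write

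$$\psi(b)=g(D_b)-kb,\qquad g(D)=\sum_{h=1}^D\min\{k,(h-k)_+\}.$$

Put $a=d_{b+1}$, so that $D_b\le b(a+1)$. Since $kb<g(D_b)\le kD_b$, we have $a,k\ge1$ and $\gamma:=\min\{k,D_b-k\}\ge1$. If $\gamma<k$, then

$$kb<g(D_b)=\gamma(\gamma+1)/2\le\gamma D_b/2\le\gamma ab.$$

So $\gamma a\ge k$, and this also holds if $\gamma=k$. Therefore $\psi(b+1)-\psi(b)\ge\gamma a-k\ge0$.

Now put $p_0=(n+m)/2$ and $p_1=(n+4m-1)/3$. Equality in (10) shows that $\nu(p)=0$ exactly when $p\le\min\{p_0,\xi\}$. It also shows that $\mu(p)=0$ exactly when $\tau(p)-\delta\ge\tau(2p-n-m)$. For $p\le p_0$ this means $p\ge\xi$. For real $p\ge p_0$, expansion gives

$$\tau(p)-\delta-\tau(2p-n-m)=\tfrac32(n-p)(p-p_1).$$

Evaluate this at $p_0$ and use $p_1-p_0=(5m-2-n)/6$. If $n\le5m-2$, then $p_1,\xi\ge p_0$, and $\mu(p)=0$ exactly when $p=n$ or $p\ge p_1$. If $n\ge5m-2$, then $p_1,\xi\le p_0$, and $\mu(p)=0$ exactly when $p\ge\xi$. ∎

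## 4. IOC algorithms

We return to the original plant. Assumptions 2.1 and 2.2 hold throughout.

### 4.1. Construction

Following Zhang and Ringh (2024), let $\mathscr D(\varphi)$ be the compact convex set of pairs $Q,P\in\mathbb S^n_+$ with $\|Q\|_F,\|P\|_F\le\varphi$ and

$$H(Q,P)=\begin{bmatrix}B^TPB+I&B^TPA\\A^TPB&A^TPA+Q-P\end{bmatrix}\succeq0.$$

We adapt their program in two ways. If it is known that $\bar Q=C^T\bar XC$, we measure only the features and solve

$$\min_{X,P}\ \operatorname{tr}(X\hat\Sigma_y)-\operatorname{tr}(P\Sigma_w)\quad\text{s.t.}\quad(C^TXC,P)\in\mathscr D(\varphi).\tag{11}$$

If $\bar Q$ is unstructured, we first let $\hat\Sigma$ minimize $\|C\Sigma C^T-\hat\Sigma_y\|_F$ over $\Sigma\in\mathcal S$. We then solve

$$\min_{Q,P}\ \operatorname{tr}(Q\hat\Sigma)-\operatorname{tr}(P\Sigma_w)\quad\text{s.t.}\quad(Q,P)\in\mathscr D(\varphi).\tag{12}$$

### 4.2. Statistical analysis

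**Proposition 4.1** (Consistency). Let $\|\bar Q\|_F,\|\bar P\|_F\le\varphi$. In either regime, the following hold almost surely, for any choice of minimizers.

(a) If $\bar Q=C^T\bar XC$, then (11) gives $K_{\hat P}\to\bar K$. If also $\mathcal X(C)=\{0\}$, then $\hat X\to\bar X$.

(b) If $\mathcal L(C)=\{0\}$, then (12) gives $K_{\hat P}\to\bar K$.

*Proof.* In (b), $\hat\Sigma$ is a uniquely defined affine function of $\hat\Sigma_y$, so (3) gives $\hat\Sigma\to\bar\Sigma$. In both cases the objective converges uniformly on the feasible set to

$$\Psi(Q,P)=\operatorname{tr}(Q\bar\Sigma)-\operatorname{tr}(P\Sigma_w),$$

with $Q=C^TXC$ in (a). Every cluster point of the minimizers therefore minimizes $\Psi$ on that set.

We complete the square as Zhang and Ringh do. Let $H_s\succeq0$ be the Schur complement of $B^TPB+I$ in $H(Q,P)$. The Lyapunov equation for $\bar\Sigma$ gives

$$\Psi(Q,P)+\operatorname{tr}(\bar K\bar\Sigma\bar K^T)=\operatorname{tr}(H_s\bar\Sigma)+\operatorname{tr}\big[(K_P-\bar K)^T(B^TPB+I)(K_P-\bar K)\bar\Sigma\big].$$

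The right side is nonnegative and vanishes at the true pair. Since $\bar\Sigma\succ0$, every minimizer has $H_s=0$ and $K_P=\bar K$. Lemma 2.4 then gives $Q-\bar Q\in\mathcal N$, which in (a) means $X-\bar X\in\mathcal X(C)$. Compactness finishes the proof. ∎

For the converse, equal population moments are not enough, because the fluctuations of the empirical moments also carry information about the gain. We show that this information stays bounded.

**Proposition 4.2** (Lower bound). Suppose that $\mathcal L(C)\ne\{0\}$. Every neighbourhood of any $Q_0\succ0$ contains a $Q_1\succ0$ with $K(Q_1)\ne K(Q_0)$ and the following property. For Gaussian noises and stationary Gaussian initial states, no snapshot estimator of the gain is consistent in probability at both $Q_0$ and $Q_1$, in either regime.

*Proof.* By Lemma 2.5, we can choose $Q_1$ near $Q_0$ with $0\ne\Sigma(Q_1)-\Sigma(Q_0)\in\mathcal L(C)$. The state covariances differ, so the gains differ. The matrix $\Gamma_y=\mathbb E[y_ty_t^T]$ is the same for both weights.

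For either weight, let $\Gamma$ be the covariance of the vector of all observations. The spectral density of $y_t$ is continuous and positive definite, since $\Sigma_w\succ0$ and $C$ has full row rank. Hence $cI\preceq\Gamma\preceq c^{-1}I$ for some $c>0$ independent of $M$ and $N$.

Divide the observations into $N'$ groups of $\ell$ vectors each. In (S), group them by time, so that $(N',\ell)=(N,M)$. In (L), take $(N',\ell)=(1,MN)$. A snapshot estimator is a function of

$$\zeta=\Big(\ell^{-1/2}\sum_{y\text{ in group }j}(yy^T-\Gamma_y)\Big)_{j\le N'}\in(\mathbb S^p)^{N'}.$$

For $\theta\in(\mathbb S^p)^{N'}$, let $\|\theta\|$ be the largest spectral norm of its components. Let $\Theta$ be block diagonal, with block $\theta_j$ for each observation in group $j$. Then $\langle\theta,\zeta\rangle$ is distributed as $\ell^{-1/2}\sum_h\lambda_h(\eta_h^2-1)$. Here the $\eta_h$ are independent standard normal variables, and the $\lambda_h$ are the $pN'\ell$ eigenvalues of $\Gamma^{1/2}\Theta\Gamma^{1/2}$.

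Comparison of singular values shows that all $|\lambda_h|\le\|\theta\|/c$, and that at least $\ell$ of them satisfy $|\lambda_h|\ge c\|\theta\|$. The characteristic function of $\zeta$ thus obeys

$$|\phi_\ell(\theta)|=\prod_h(1+4\lambda_h^2/\ell)^{-1/4}\le(1+4c^2\|\theta\|^2/\ell)^{-\ell/4}.$$

The bound decreases in $\ell$ and is integrable for large $\ell$. Also, for fixed $\theta$,

$$\phi_\ell(\theta)=\exp\Big(-\ell^{-1}\sum_h\lambda_h^2+O(\ell^{-1/2})\Big).$$

The quantity $\ell^{-1}\sum_h\lambda_h^2$ is a quadratic form in $\theta$, lying between $c^2\|\theta\|^2$ and $pN'c^{-2}\|\theta\|^2$. Along a subsequence, these forms converge to positive definite forms for both weights.

By Fourier inversion and dominated convergence, the two densities $f_{0,\ell},f_{1,\ell}$ of $\zeta$ converge pointwise to positive Gaussian densities along this subsequence. Fatou's lemma gives $\liminf\int\min\{f_{0,\ell},f_{1,\ell}\}>0$ along it. This integral bounds from below the sum of the two error probabilities of any test based on $\zeta$. An estimator consistent at both weights would give a test for which this sum tends to zero. ∎

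The stationary Gaussian initial state is among the unknown initial distributions allowed by Zhang and Ringh (2024). The lower bound therefore also holds in their setting of fixed $N$ and growing $M$.

**Theorem 4.3** (Exact limits). Under Assumptions 2.1 and 2.2, and in either regime (S) or (L), the solution of Problem 2.3 is

$$p_f=\max\{p:\nu(p)=0\},\qquad p_s=\min\{p:\mu(p)=0\},$$

with the explicit conditions of Corollary 3.6. Generic $C$ attains both limits. If $p>p_f$, then no $\bar X\succ0$ is identifiable, for any observable choice of $p$ independent features.

If $\kappa_1-\kappa_m\le1$, the limits are given by (1). For every other plant, (1) bounds $p_f$ from above and $p_s$ from below.

*Proof.* The claims about features follow from (4) and Theorem 3.5, once we check observability. We have $\nu(m)=0$, so the largest zero of $\nu$ is at least $m$. The pair $(A^T,B^T)$ is observable, and $A^T$ is similar to $A$. Hence some $C$ with $m$ rows makes $(A,C)$ observable, and so does generic $C$ with at least $m$ rows.

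For sensors, note that $\mu(n)=0$. The claims follow from Theorem 3.5 and Propositions 4.1 and 4.2. The final statements follow from Corollary 3.7. ∎

## 5. Examples

**Example 5.1** (The count is met, but nothing works). Take three independent copies of the sampled rehabilitation crank of Zhang and Ringh (2024). Then $n=6$, $m=3$ and $\delta=15=\tau(5)$. The count suggests that five features are identifiable and that five sensors suffice.

Let $C$ be any $5\times6$ matrix of rank five, and let $v$ span its kernel. Choose $h\ne0$ orthogonal to $v$, $Av$ and the three columns of $B$. Then

$$\Delta Q=hh^T-A^Thh^TA$$

is a nonzero element of $\mathcal N$ with $\Delta Qv=0$. Hence $\mathcal X(C)\ne\{0\}$, and (5) gives $\mathcal L(C)\ne\{0\}$. By (1), the true limits are four features and six sensors.

For $m$ cranks, $\xi\sim\sqrt3\,m$, whereas $p_f=\lfloor3m/2\rfloor$ and $p_s=2m$.

**Example 5.2** (Generic plants with ten inputs). Evaluating (1) gives the following values.

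| $n$ | Features by counting, $\lfloor\xi\rfloor$ | $p_f$ | Sensors by counting, $\lceil\xi\rceil$ | $p_s$ |
|---|---|---|---|---|
| 20 | 17 | 15 | 18 | 20 |
| 24 | 19 | 17 | 20 | 21 |
| 48 | 29 | 29 | 29 | 29 |
| 200 | 62 | 62 | 63 | 63 |

**Example 5.3** (Unequal indices). Let $\kappa=(9,2,2,2)$ and $p=10$. Then $k=5$, $d=11$ and $(\psi(0),\dots,\psi(4))=(0,1,0,0,0)$. Both terms in (6) contribute, giving $\nu(10)=2$ and $\mu(10)=1$. Ten sensors never suffice for this plant, although they do for a generic plant with $n=15$ and $m=4$.

**Example 5.4** (When one sensor can be spared). For $k=1$ we have $\psi(b)=(D_b-1)_+-b$. Thus $\psi(m)\ge\psi(0)$ exactly when $n>2m$. In that case $\psi(b+1)-\psi(b)=d_{b+1}-1$ for $1\le b<m$. Since $d_m\ge1$ is equivalent to $\operatorname{rank}[B,AB]=2m$, Corollary 3.6 gives

$$p_s<n\quad\Longleftrightarrow\quad n>2m\ \text{ and }\ \operatorname{rank}[B,AB]=2m.$$

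Here we used that adding a row to $C$ preserves $\mathcal L(C)=\{0\}$. For all other plants, snapshot estimators need the whole state.

## 6. Conclusions

For a known plant and known input weight, the controllability indices alone determine how many features an identifiable cost can have and how few sensors a snapshot estimator needs. For generic plants, both limits change form at $n=5m-2$.

Three questions remain open here. Our impossibility results persist when the input weight is unknown, but we have not determined the exact limits in that case. They also persist for a fixed horizon with an unknown transient, where more sensors may be needed. Finally, we have not studied conditioning near the limits, which governs how much data the estimators require.

## References

Balan, R., Casazza, P., Edidin, D., 2006. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis* 20, 345–356.

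Bochnak, J., Coste, M., Roy, M.-F., 1998. *Real Algebraic Geometry*. Springer.

Boyd, S., El Ghaoui, L., Feron, E., Balakrishnan, V., 1994. *Linear Matrix Inequalities in System and Control Theory*. SIAM.

Brunovský, P., 1970. A classification of linear controllable systems. *Kybernetika* 6, 173–188.

Forney, G.D., 1975. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control* 13, 493–520.

Georgiou, T.T., 2002. The structure of state covariances and its relation to the power spectrum of the input. *IEEE Transactions on Automatic Control* 47, 1056–1066.

Hotz, A., Skelton, R.E., 1987. Covariance control theory. *International Journal of Control* 46, 13–32.

Jin, Z., Li, J., Fridovich-Keil, D., 2026. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053.

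Kalman, R.E., 1964. When is a linear control system optimal? *Journal of Basic Engineering* 86, 51–60.

Priess, M.C., Conway, R., Choi, J., Popovich, J.M., Radcliffe, C., 2015. Solutions to the inverse LQR problem with application to biological systems analysis. *IEEE Transactions on Control Systems Technology* 23, 770–777.

Qu, C., He, J., Duan, X., 2024. 3DIOC: Direct data-driven inverse optimal control for LTI systems. arXiv:2409.10884.

Romero, D., López-Valcarce, R., Leus, G., 2015. Compression limits for random vectors with linearly parameterized second-order statistics. *IEEE Transactions on Information Theory* 61, 1410–1425.

Zhang, H., Ringh, A., 2023. Inverse linear-quadratic discrete-time finite-horizon optimal control for indistinguishable homogeneous agents: A convex optimization approach. *Automatica* 148, 110758.

Zhang, H., Ringh, A., 2024. Inverse optimal control for averaged cost per stage linear quadratic regulators. *Systems & Control Letters* 183, 105658. Statement numbers refer to arXiv:2305.15332.
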